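# The Critical Density of Werewolves under Public Communication: An Exact Formula for Any Fixed Number of Prophets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a werewolf group the citizens can defeat in the Werewolf Game with a fixed number $d\ge1$ of prophets. Announcements and votes are public and simultaneous, the roles of eliminated players stay secret, and the werewolves may lie and have unlimited computing power. As the number $n$ of players grows, the critical fraction of werewolves is

$$\rho_d=\frac{3^d-2^d}{2\cdot 3^d-2^d},$$

which equals $1/4$ for one prophet. At any fixed fraction below $\rho_d$, the citizens can win with probability bounded away from zero. At any fixed fraction above it, the werewolves can make the winning probability of every citizen strategy exponentially small in $n$. The critical fraction is unchanged by the honesty rule, understood as a ban on impersonating a prophet. We also show that, against any fixed fraction below $1/2$, the citizens' asymptotic losing probability decays at least exponentially in $d$.

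## 1 Introduction

### 1.1 Game Description

The *Werewolf Game*, or *Mafia Game*, sets an informed minority against an uninformed majority. The *werewolves* know one another and remove one player every night. The *citizens* know only their own roles, and they try to remove the werewolves through a daily vote. A few citizens are *prophets*, who privately check the group affiliation of one player each night.

A prophet faces two obstacles. If he speaks, the werewolves can kill him the next night. Moreover, the werewolves can make competing claims, so he may not be believed. We ask how many werewolves the citizens can withstand despite both obstacles.

### 1.2 Literature Review

The work closest to ours falls into three groups.

1. **Games without a prophet.** *Braverman* et al. (2008) showed that the game is balanced when the number of werewolves is of order $\sqrt n$. *Yao* (2008) and *Migdał* (2010) sharpened this analysis.

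2. **Games with prophets.** *Braverman* et al. (2008) proved that one prophet gives the citizens a winning probability bounded away from zero against a werewolf fraction below $1/49$. They also proved that sufficiently many prophets win with probability close to one against any fraction below $1/2$. Both strategies verify a prophet by eliminating him and seeing his role, and the first also uses private messages and anonymous ballots. *Wang* (2024) removed these devices. Under an honesty rule, and with the behavior of the other players prescribed, Wang computed when a single prophet should reveal his information. The game without that rule and the game with several prophets were left as open questions.

3. **Hidden roles and hidden senders.** *Carminati* et al. (2023) defined the value of a hidden-role game under public communication, and we use their notion. In cryptogenography (*Brody* et al., 2014), an informed player tries to publish a secret without being identified. *Jakobsen* (2014) bounded the information leaked by the suspicion it creates in an observer who knows the secret. Our werewolves use a likelihood-ratio version of that principle.

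This paper answers Wang's two questions at the level of the critical density, allowing arbitrary strategies on both sides. Let $H(n,m,d)$ be the winning probability that the citizens can guarantee with $n$ players, $m$ werewolves and $d$ prophets. Let $H^{\mathrm{hon}}(n,m,d)\ge H(n,m,d)$ be the same quantity under the honesty rule. Both are defined in Section 2.

**Theorem 1.** *Fix $d\ge1$, and let $\rho_d=(3^d-2^d)/(2\cdot3^d-2^d)$.*

*(a) For every $\rho<\rho_d$ there is $c>0$ such that $H(n,m,d)\ge c$ for all large $n$ and all $m\le\rho n$.*

*(b) For every $\rho>\rho_d$ there is $c>0$ such that $H^{\mathrm{hon}}(n,m,d)\le e^{-cn}$ for all large $n$ and all $m\ge\rho n$.*

**Table 1.** The critical density

| Prophets $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho_d$ | $1/4$ | $5/14$ | $19/46$ | $65/146$ | $211/454$ |
| Decimal value | 0.250 | 0.357 | 0.413 | 0.445 | 0.465 |

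Thus impersonation does not move the threshold, and the number of prophets needed against a fraction $\frac12-\epsilon$ is $\log_{3/2}(1/\epsilon)+O(1)$. For one prophet, the range $1/49$ of *Braverman* et al. is replaced by a sharp $1/4$, in a model that gives the citizens fewer tools. We know of no earlier determination of the critical density under public communication.

The constant that we obtain in part (a) is very small. With more prophets the citizens can win with probability close to one.

**Theorem 2.** *Fix $0<\eta<1$ and $d\ge1$. If $m\le(1-\eta)n/2$, then as $n\to\infty$,*

$$H(n,m,d)\ \ge\ 1-\frac9\eta\exp\Big(-\frac{\eta^3d}{324}\Big)-o(1).$$

## 2 Background of the Werewolf Game

### 2.1 Role Set Configuration and Role Assignment

The players occupy fixed seats $1,\dots,n$. A set $W$ of $m$ werewolves and a disjoint set $D$ of $d$ prophets are chosen uniformly at random. The other players are *villagers*. Villagers and prophets form the citizen group. Each player learns his own role, and the werewolves learn $W$.

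### 2.2 Gameplay Process

We use the rules of *Wang* (2024). Round $t$ consists of night $t$ followed by day $t$.

During the night, each living prophet checks one player and privately learns whether that player belongs to $W$. The werewolves choose one living player, possibly one of their own, who is removed at dawn.

During the day, all living players make a simultaneous announcement and then vote simultaneously. The player with the most votes is removed, with ties broken at random. A group wins when the other group is extinct.

The *public history* lists all eliminations, and all announcements and votes together with their authors. Roles are never disclosed, and the citizens have no private channel.

### 2.3 Strategies and Winning Probability

A citizen strategy specifies a finite message alphabet and, for every seat, a *villager program* and a *prophet program*. A program may use the public history, its own checks, and its own independent random coins. The werewolves act as a single player. They know the programs, but not the coins, and they have no computational limits. We set

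$$H(n,m,d)=\sup_{\text{citizen strategy}}\ \inf_{\text{werewolf strategy}}\ \Pr(\text{the citizens win}).$$

We model the *honesty rule* by the function it serves in Wang's analysis: prophets have an additional declaration, "I am a prophet", that nobody else can make. This defines $H^{\mathrm{hon}}$. The citizens need not use the declaration, so $H\le H^{\mathrm{hon}}$.

Two conventions simplify the description of citizen strategies.

**Public coin.** Each citizen may include a uniform random residue in his announcement. The sum of all announced residues is then uniform, whatever the werewolves do. This modulo rule is due to *Braverman* et al. (2008), and we treat it as a public coin.

**Schedules.** Our citizen strategies last a fixed number $t^*$ of rounds, with $n-2t^*\ge2$. Each day the public history determines a target, and all citizens vote for him. If no other target is specified, it is the lowest-numbered living player.

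We analyze the process in which the target is always eliminated and all $t^*$ rounds are played. If a group becomes extinct, the remaining night victims are chosen by a fixed rule. It is enough to establish the following event in that process.

> **(S)** At every dawn, the number of living werewolves is at most the number of scheduled days left, counting the current day. No werewolf is alive at the end.

Indeed, at a dawn with $\ell$ days left there are $n-2t^*+2\ell-1>2\ell$ living players. On (S), the citizens therefore have a strict majority in every vote. The actual game follows the same course, and they win it.

## 3 Game below the Critical Density

### 3.1 Recognizing a Prophet

The werewolves know every fact that a prophet can report, but they do not know his seat. This is enough to make his report recognizable.

Let $T$ be a publicly known set of living players. Put $L^*=W\cap T$, and suppose that $|L^*|\le b$ for a public bound $b$. A *report* is a pair $(i,L)$ announced by player $i\in T$, where $L\subseteq T\setminus\{i\}$ and $|L|\le b$. Other messages are ignored.

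The *scanning rule* sorts the reports by $L$, using a fixed order on subsets and breaking ties by seat. It holds the first report and reads the others in order. It replaces the held report $(i,L)$ by the next report $(i',L')$ exactly when $i'\notin L$. Its output is the list held at the end. The single pass is reminiscent of the majority algorithm of *Boyer* and *Moore* (1991).

**Claim 1.** *Suppose that every citizen who reports announces $L^*$. There is a set $Z$ with $|Z|\le b$, determined by $L^*$ and the werewolves' reports, such that the output is $L^*$ whenever some reporting citizen lies outside $Z$.*

**Proof.** A werewolf in $T$ belongs to $L^*$, so he cannot report $L^*$. Hence the citizens' reports are consecutive, and the report held just before them depends only on $L^*$ and the werewolves' reports. Let $Z$ be its list, or the empty set if there is no such report.

The first reporting citizen outside $Z$ makes $L^*$ the held list. Later citizens leave that list unchanged. Every later werewolf belongs to $L^*$ and so cannot replace it. ∎

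### 3.2 The Relay Strategy

The strategy combines two ideas. First, the early votes should remove players whom no prophet has checked. The prophets cannot request this without exposing themselves, so they guess the voting plan in advance. The number of possible plans will not depend on $n$.

Second, the prophets speak one after another. While the werewolves named by one prophet are being voted out, the remaining prophets continue checking.

**Parameters.** Fix $\rho<\rho_d$. For $a>1$ put

$$S=1+a+\dots+a^{d-1},\qquad s=\frac{S}{1+S}.$$

At $a=3/2$ we have $s=2\rho_d$. We can therefore choose a rational $a\in(1,3/2)$ with $s>2\rho$, and then $\beta$ with

$$\max\{\rho,\,(a-1)s\}<\beta<s/2. \tag{1}$$

Choose an integer $I$ such that $I(s-2\beta)\ge2$ and all the numbers $q_j=Ia^{j-1}$, $1\le j\le d$, are integers. Set

$$B=I+q_1+\dots+q_d,\qquad R=8B^6,\qquad \nu=n/B.$$

Then $(B-I)/B=s$. All these parameters except $\nu$ are independent of $n$.

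**Scripts.** Divide the seats into $BR$ fixed *blocks* whose sizes differ by at most one. A *script* is an ordered partition of the blocks into *batches* $A_1,\dots,A_B$, each consisting of $R$ blocks. The batches $A_{I+1},\dots,A_B$ are grouped consecutively into *territories* $T_1,\dots,T_d$, where $T_j$ has $q_j$ batches.

At the start, each prophet privately guesses a uniform script and chooses a uniform *rank* in $\{1,\dots,d\}$. He acts according to his guess. Until he reports, his public behavior is that of a villager. The actual script is drawn uniformly, piece by piece, with the public coin.

**Opening.** The game begins with stages $i=1,\dots,I$. Stage $i$ lasts

$$\tau_i=\lceil\nu(B-i+1)/B\rceil+R$$

rounds. On its first day the coin draws $A_i$, and throughout the stage the citizens vote out the living members of $A_i$. Meanwhile, a prophet of rank $j$ checks the living members of the $i$-th batch of $T_j$.

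**Relay.** The opening is followed by phases $j=1,\dots,d$. Phase $j$ lasts $b_j=\lceil\beta\nu q_j\rceil$ rounds. The coin draws the rest of the script on the first day of phase 1.

A prophet of rank $j$ continues checking the living members of $T_j$. On the first day of phase $j$ he announces its living werewolves. The citizens select a list as follows.

- In phase 1, they apply the scanning rule to the living members of $T_1$, with $b=\beta\nu I$.
- In phase $j\ge2$, they take the list of the lowest-numbered reporter in $T_1\cup\dots\cup T_{j-1}$.

During the phase they vote out the players on the selected list. Thus each prophet after the first is trusted because an earlier prophet has cleared him.

### 3.3 Winning Probability of the Relay Strategy

Let $\Sigma$ be the number of scripts. With probability $d!/(d\Sigma)^d$, every guess equals the actual script and the ranks are distinct. We condition on this event.

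Under this conditioning, the play has the following equivalent description. A uniform script is drawn at the start and told only to the prophets, who receive distinct ranks at random. The script is then disclosed to everyone else on the days specified above.

Call the opening *balanced* if both of the following hold.

- Every batch initially contains at most $\beta\nu$ werewolves.
- For $0\le i\le I$ and $i'>i$, batch $A_{i'}$ has at most $\nu(B-i)/B+R$ living members after stage $i$. Here $i=0$ means the start of the game.

**Claim 2.** *For large $n$, the opening is balanced with probability at least $1/2$, against every werewolf strategy.*

**Proof.** Since $m\le\rho n$ and $\rho<\beta$, with probability $1-o(1)$ every block contains at most $\beta\nu/R$ werewolves. This gives the first condition.

The second condition is automatic for $i=0$. After stage $i\ge1$, the number of living players is

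$$n-2\sum_{u\le i}\tau_u=\frac{\nu}{B}\big((B-i)^2-i\big)-O(1), \tag{2}$$

where the subtracted term is nonnegative.

Condition on $W$, on $A_1,\dots,A_i$ and on the public history so far. No prophet has reported, so each later batch is a uniform choice of $R$ of the remaining blocks. By (2), its expected number of living members is at most

$$\frac{\nu(B-i)}B-\frac{\nu i}{B(B-i)}\ \le\ \frac{\nu(B-i)}B-\frac\nu{B^2}.$$

The blocks are sampled without replacement, so the variance is at most $R(\nu/R+1)^2\le2\nu^2/R$. By Chebyshev's inequality, the batch violates the second condition with probability at most $2B^4/R$. Summing over at most $B^2$ pairs $(i,i')$ gives at most $1/4$. ∎

**Proof of Theorem 1(a).** Suppose that the opening is balanced. Stage $i$ is then long enough to eliminate all of $A_i$, and long enough for each surviving prophet to check one batch.

*Each prophet finishes in time.* After the opening, the prophet of rank $j$ needs at most $(q_j-I)(s\nu+R)$ further checks. Before phase $j$ he has

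$$\sum_{i<j}b_i\ \ge\ \beta\nu\sum_{i<j}q_i=\frac{\beta\nu}{a-1}(q_j-I)$$

nights. By (1), this suffices for large $n$. If he is alive on the first day of phase $j$, his list is therefore correct and complete.

*The territories remain populated.* By (2), the opening leaves $\nu\big((B-I)s-I/B\big)-O(1)$ living players. They lie in $B-I$ batches, each with at most $s\nu+R$ living members. Hence, for large $n$, any $q\ge I$ of these batches contain at least

$$\nu(qs-1)\ \ge\ 2\beta\nu q+\nu \tag{3}$$

living players. Two players are removed in each round, so

$$T_1\cup\dots\cup T_j\ \text{ has at least }\ \nu-2d\ \text{ living members after phase } j. \tag{4}$$

In particular, the total length $t^*$ of the schedule satisfies $n-2t^*\ge2$.

*Each report is selected with probability bounded below.* Say that phase $j$ *succeeds* if the selected list is the set of living werewolves in $T_j$. A successful phase eliminates all of them, since there are at most $b_j$.

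Let $P_j$ be the seat of the prophet of rank $j$. Condition on $W$, the script, $P_1,\dots,P_{j-1}$, the public history before the reports of phase $j$, and the werewolves' reports on that day. The prophets of rank at least $j$ have so far behaved publicly as villagers. Thus $P_j$ is uniform among the citizens' seats, living or dead, other than $P_1,\dots,P_{j-1}$.

For $j=1$, by (3), the set $T_1$ has at least $2\beta\nu I+\nu-1$ living members on the reporting day. At most $\beta\nu I$ are werewolves, and at most $\beta\nu I$ belong to the set $Z$ of Claim 1. Phase 1 succeeds if $P_1$ is any of the others, and there are at least $\nu-1$ of them.

For $j\ge2$, suppose that the earlier phases succeeded. All living members of $T_1\cup\dots\cup T_{j-1}$ are then citizens. By (4), at least $\nu-2d-1$ of them are alive on the reporting day. If $P_j$ is one of them, he is the only reporter in that set, and phase $j$ succeeds.

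In both cases the conditional probability of success is at least $(\nu-3d)/n\ge1/(2B)$.

*Condition (S) holds.* Suppose that all phases succeed. At any dawn, the current stage or phase has at least as many days left as living targets. Each later stage has more than $s\nu>\beta\nu$ days for a batch with at most $\beta\nu$ werewolves. Each later phase has $b_j$ days for at most $b_j$ werewolves. This gives (S), and therefore

$$H(n,m,d)\ \ge\ \frac{d!}{(d\Sigma)^d}\cdot\frac12\cdot(2B)^{-d}.$$

The right side does not depend on $n$. ∎

### 3.4 Example

We illustrate the limiting schedule for two prophets at density $5/14$. We count players and rounds in thousands and ignore lower-order terms. Take 98 players, of whom 35 are werewolves who kill only citizens.

**Table 2.** The relay strategy at the critical density for $d=2$

| Period | Rounds | What happens |
|---|---|---|
| Opening | 24 | 50 players survive, 20 in $T_1$ and 30 in $T_2$. Each prophet has checked 20 of the survivors. |
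| Phase 1 | 10 | The 10 werewolves of $T_1$ are voted out. The second prophet checks the last 10 members of $T_2$. |
| Phase 2 | 15 | The 15 werewolves of $T_2$ are voted out. |

The schedule takes 49 rounds, which is exactly the time available. After the opening, half of the living players are werewolves. A report covering $y$ players therefore buys $y/2$ further nights of checking, which explains the ratio $3/2$ in the formula for $\rho_d$.

### 3.5 Game with Many Prophets

**Proof of Theorem 2.** Let $K=\lceil8/\eta\rceil\le9/\eta$, and divide the seats into $K$ nearly equal blocks. With probability $1-o(1)$, every block has at most $b=(\frac12-\frac{2\eta}5)\frac nK$ werewolves. Assume that this holds.

During the first $t_0=2\lceil n/K\rceil$ rounds, each prophet behaves publicly as a villager. He checks his own block and a second block chosen privately and uniformly.

On day $t_0+1$, let $T$ be the set of living members of the first block with the fewest deaths. That block has lost at most $4n/K^2+O(1)\le\eta n/(2K)+O(1)$ players. Each prophet in $T$ reports $W\cap T$. He also names his second block and its living werewolves.

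The citizens apply the scanning rule to $T$. They believe the statements about second blocks made by members of $T$ outside the selected list, and they spend $m$ days voting out the players named in those statements.

Call a seat *good* if it lies in $T\setminus(W\cup Z)$, with $Z$ as in Claim 1. The number of good seats is at least

$$\Big(1-\frac\eta2\Big)\frac nK-2b-O(1)\ \ge\ \frac{\eta n}{4K}.$$

Given $W$, the set of good seats is independent of the prophets' seats and private choices. Thus, with probability at least

$$1-K\Big(1-\frac{\eta}{4K^2}\Big)^d-o(1)\ \ge\ 1-\frac9\eta e^{-\eta^3d/324}-o(1),$$

every block was chosen by some prophet in a good seat.

On this event the scanning rule outputs $W\cap T$, and the believed statements name exactly the living werewolves. Since $n-2(t_0+m)\ge\eta n/2-4$, the schedule is short enough, and (S) holds. ∎

## 4 Game above the Critical Density

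Fix $\rho>\rho_d$ and an arbitrary citizen strategy under the honesty rule. If $m>n/2$, the werewolves win by voting together. We may therefore assume that

$$\tfrac14<\rho\le p:=m/n\le\tfrac12.$$

Set

$$\delta=\frac{\rho-\rho_d}{100d},\qquad \gamma=\frac{\delta^2}{256d}.$$

All constants in this section depend only on $\rho$ and $d$.

### 4.1 Strategy of the Werewolf Group

A prophet need not reveal himself openly. He may leak information gradually, use a code, or publish only part of what he knows. The werewolves meet all these possibilities with one statistical test.

For a public history $h$, let $v_i(h)$ be the probability that the villager program of seat $i$, fed $h$ step by step, produces the announcements and votes that $h$ attributes to $i$. Let $\pi_i(h)$ be the same probability for the prophet program, with its checks answered according to $W$. The werewolves can compute both numbers.

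A citizen $i$ becomes *flagged* at the end of the first day on which

$$\pi_i(h)>e^{\gamma n}\,v_i(h).$$

This applies even if he has just been voted out. The *record* of a prophet is his sequence of checks. A living player is *known* if he is flagged or appears in the record of a flagged prophet. Every other living player is *hidden*.

At the start, the werewolves privately give each seat an independent *label*. It is uniform on $[0,p]$ for a werewolf and uniform on $(p,1]$ for a citizen. By day, each werewolf runs the villager program of his seat. By night, they use the first applicable rule.

1. Kill the lowest-numbered living flagged player.
2. Kill the lowest-numbered known citizen.
3. Kill the hidden player with the largest label. We call this a *blind night*.

At the first dawn when they form a strict majority, they stop this *imitation* and win by eliminating citizens together. They never claim to be prophets, so they obey the honesty rule.

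Rule 2 needs the records of dead flagged prophets, which the werewolves do not see. When a player $j$ is both flagged and dead, they therefore sample a record from $\pi_j(\,\cdot\mid h)$. This is the conditional law of the record, given that the prophet program produced $j$'s public actions. They use the sample in place of the true record. In the analysis, we stop the play and count it as a citizen win if a villager is ever flagged.

**Claim 3.** *The public history has the same law whether the werewolves use sampled or true records. The probability that a villager is flagged is at most $ne^{-\gamma n}$.*

**Proof.** Fix $W$, $D$ and the labels, and suppose that true records are used. Let $h$ be a history of imitation, and let $J\subseteq D$ contain all the flagged prophets who have died in $h$. The programs use independent coins. Hence the probability of producing $h$ together with records $(\mathcal R_j)_{j\in J}$ is

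$$\chi\ \prod_{i\notin D}v_i(h)\ \prod_{j\in D}\pi_j(h)\ \prod_{j\in J}\pi_j(\mathcal R_j\mid h). \tag{5}$$

Here $\chi$ is the product of the tie-breaking probabilities and the indicator that the night victims obey rules 1–3. This is the usual product property of communication protocols (*Kushilevitz* and *Nisan*, 1997).

Take $J$ to be exactly the set of dead flagged prophets. The factor $\pi_j(\mathcal R_j\mid h)$ depends only on $W$ and the history up to $j$'s death. Sampling the records therefore gives the same expression (5), which proves the first assertion.

For a villager $i$, the ratio $\pi_i(h)/v_i(h)$ is a nonnegative supermartingale starting at $1$. Indeed, if $h'$ extends $h$ by one action of $i$, that action has conditional probability $v_i(h')/v_i(h)$, and the numbers $\pi_i(h')$ sum to $\pi_i(h)$. The maximal inequality and a union bound give the second assertion. ∎

From now on we analyze the play with true records.

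### 4.2 State of the Game

We track the following quantities. A subscript $t$ denotes the value at the end of day $t$, after flagging.

- $N$ is the number of living players.
- $V$ is the number of known citizens.
- $k$ is the number of unflagged prophets, living or dead.
- $g$ is the label of the latest victim of a blind night, with $g_0=1$.
- $r=p/g$.
- $\lambda_t=\sum_{u=1}^t1/g_{u-1}$.

Every hidden player has label at most $g$. The victim of a blind night is a citizen, so $p<g\le1$ and $p\le r<1$. Informally, $r$ is the density of werewolves among the hidden players, and $g\lambda$ bounds the number of hidden players that one prophet has checked.

Put $\rho_0=0$ and

$$\kappa=\frac{2p}{g^2}-\frac{\rho_k}{g}.$$

Since $\rho_k<p$ and $g>p>1/4$, we have $0\le\kappa\le8$. For a blind night $u$, let $U_u$ be the number of hidden players at its start, and let $\varepsilon_u=\log(g_{u-1}/g_u)$.

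Call $t\ge0$ *active* if night $t+1$ is played while the imitation continues.

**Claim 4.** *Except with probability $e^{-\Omega(n)}$, the following hold for every active $t$.*

*(i) Let $t'\le t$ be the last day on which someone was flagged, or $0$ if there is none. Summing over the blind nights $u$ with $t'<u\le t+1$,*

$$\sum_u\kappa_{u-1}(U_u\varepsilon_u-1)\ge-\delta n.$$

*(ii) If $U$ players are hidden at the dawn after night $t+1$, at least $r_{t+1}U-\delta n$ of them are werewolves.*

*(iii) If $\ell$ prophets are flagged at the end of day $t$, this increases $V$ by at most $\ell\big((g_t-p)\lambda_t+\delta n\big)$.*

The proof of Claim 4 is given in the Appendix. The rest of the argument is deterministic.

### 4.3 A Potential Function

The critical densities increase with $k$, and direct substitution gives the recursion

$$(2-\rho_{k-1})\,\rho_k=\frac{1+\rho_{k-1}}2. \tag{6}$$

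Define

$$F=\frac{p\,(N-2V)}{g^2}-\rho_k\Big(\frac{N-V}{g}+\lambda\Big).$$

Initially $F=(p-\rho_d)n$. With $G=N-2V$ and $Y=V+g\lambda$, we can also write

$$gF=(r-\rho_k)G-\rho_kY. \tag{7}$$

Since $r>\rho_k$ and $Y\ge0$, whenever $F>0$ we have

$$G\ge\frac{g^2F}{p}\ge\frac F4,\qquad \rho_kY\le G\le N. \tag{8}$$

**Claim 5.** *Suppose that no villager is flagged and that the conclusions of Claim 4 hold. For large $n$, every active $t$ satisfies $F_t\ge(\rho-\rho_d)n/2$.*

**Proof.** We first show that, as long as the imitation continues,

$$\big(r-\tfrac12\big)N\le\delta n. \tag{9}$$

This holds initially, and $r$ changes only on blind nights. At the dawn after a blind night, every known player is a werewolf. By Claim 4(ii), at least $rN-\delta n$ werewolves are then alive. If the imitation continues, this number is at most $N/2$, which gives (9). Later decreases of $N$ preserve it.

We now consider the three ways in which $F$ changes.

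*A round that uses rule 1 or rule 2.* The number $N$ falls by two, $\lambda$ rises by $1/g$, and the night victim reduces $V$ by one. Together these changes leave $F$ unchanged.

Any other change of $V$ affects $F$ with slope $-\kappa\in[-8,0]$. Voting out a known citizen therefore cannot decrease $F$. Checks by prophets who are already flagged can increase $V$, but they occur only on nights that use rule 1. There are at most $d$ such nights, so the total loss is at most $8d^2$.

*A round with a blind night.* Here $V=0$ until the flags at the end of the day. Let $N,g,\kappa,U$ denote the values at the start of the round, and let the new value of $g$ be $ge^{-\varepsilon}$. The function

$$f(x)=\frac{pe^{2x}}{g^2}-\frac{\rho_ke^x}{g}$$

satisfies $f'(x)\ge\kappa$ for $x\ge0$, and $2f(0)+\rho_k/g=\kappa$. Since $U\le N$, the change of $F$ is

$$(N-2)f(\varepsilon)-Nf(0)-\frac{\rho_k}g\ \ge\ \kappa\big((N-2)\varepsilon-1\big)\ \ge\ \kappa(U\varepsilon-1)-16\varepsilon.$$

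The values of $\varepsilon$ sum to at most $\log4$ over the whole game. The flags divide the play into at most $d+1$ intervals. Applying Claim 4(i) to each interval bounds the total loss by $(d+1)\delta n+O(1)$.

*A flag.* If $\ell$ prophets are flagged together, split the increase of $V$ into $\ell$ equal parts, and lower $k$ by one with each part. Consider one such step, starting from $F>0$. By Claim 4(iii), its increment $x$ satisfies

$$0\le x\le(g-p)\lambda+\delta n\le(1-r)Y+\delta n.$$

Write $\sigma=\rho_{k-1}$, and let $F'$ be the new potential. By (7),

$$gF'=(r-\sigma)(G-2x)-\sigma(Y+x)\ \ge\ (r-\sigma)G-r(2-2r+\sigma)Y-2\delta n.$$

We have $r(2-2r)\le\frac12$. By (8), $\sigma Y\le N$, so (9) gives $r\sigma Y\le\frac12\sigma Y+\delta n$. Consequently,

$$
\begin{aligned}
gF'&\ge(r-\sigma)G-\frac{1+\sigma}2\,Y-3\delta n\\
&=(2-\sigma)\,gF+(1-\sigma)\big(\tfrac12-r\big)G-3\delta n\\
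&\ge gF-4\delta n.
\end{aligned}
$$

The equality follows from (6) and (7), and the last inequality from (8) and (9). Thus each of the at most $d$ flags costs at most $16\delta n$.

By induction over these steps, $F$ stays positive and never falls below

$$(p-\rho_d)n-(17d+1)\delta n-O(1)\ \ge\ (\rho-\rho_d)n/2.\qquad ∎$$

**Proof of Theorem 1(b).** By Claims 3 and 4, the hypotheses of Claim 5 hold except with probability $e^{-\Omega(n)}$. Assume that they hold, and let $t$ be active. By (8),

$$N_t-V_t\ \ge\ G_t\ \ge\ (\rho-\rho_d)n/8.$$

At the next dawn, at least $N_t-V_t-d-1$ players are either hidden players or known werewolves. By Claim 4(ii) and $r>1/4$, the number of living werewolves is at least

$$\frac{(\rho-\rho_d)n}{32}-\delta n-O(1)\ \ge\ 2.$$

The citizens therefore cannot win in round $t+1$. So they never win during the imitation, and they cannot win after it ends. The game is finite, so the werewolves win. All the estimates are uniform in the citizen strategy. ∎

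**Remark.** The proof of part (b) allows any finite number of public announcements per day, in any order. It also allows the group affiliations of eliminated players to be disclosed, because the argument in the Appendix exposes their labels anyway. The citizens of Section 3 can ignore such disclosures, so disclosing affiliations leaves the critical density unchanged.

## 5 Conclusion

With public communication, a fixed number $d$ of prophets can withstand any fixed werewolf fraction below $\rho_d$ and none above it. At the level of this threshold, false claims cost the citizens nothing. Their real constraint is that a prophet who conveys substantial information is identified and killed, so each prophet can effectively report only once. The relay strategy arranges these $d$ reports well enough to reach the threshold.

The upper bound relies on unlimited computing power. Against computationally bounded werewolves, the citizens could build private channels by cryptography, as *Braverman* et al. (2008) observe, and our proof would not apply.

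Several questions remain open.

1. **Exact Winning Probability.** We have not determined whether $H(n,\lfloor\rho n\rfloor,d)$ converges for $0<\rho<\rho_d$, or how it behaves at $\rho=\rho_d$. The honesty rule may affect the winning probability even though it does not affect the threshold.

2. **Order of Speaking.** The scanning rule and the public coin use simultaneous announcements. Can the citizens still reach $\rho_d$ when the players speak in a fixed order?

3. **Guards.** A guard can keep an exposed prophet alive, so that he reports more than once. What is the critical density with several prophets and guards?

## Appendix

### Proof of Claim 4

We compare the play with an auxiliary process in which the unflagged prophets are replaced by villagers. Condition on $D$. Fix $t$, a set $J\subseteq D$, and dates $\phi:J\to\{1,\dots,t\}$. Let $\mathcal A$ be the event that $t$ is active and that the players flagged by the end of day $t$ are exactly the members of $J$, at the dates $\phi$. There are at most $(n+1)^{d+1}$ choices of $(t,J,\phi)$.

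**The auxiliary process.** Define a probability measure $\mathbb Q$ as follows.

- All $n$ labels are independent and uniform on $[0,1]$, and $W$ is the set of seats with label at most $p$.
- The seats in $J$ run their prophet programs. All other seats run their villager programs.
- Flags are assigned according to $\phi$, without any test.
- Night victims are chosen by rules 1–3, using the true records.

The process runs until the dawn after night $t+1$. It ignores majorities and the extinction of either group, with the programs extended arbitrarily where necessary. It stops earlier only if $g\le p$ or if rule 3 finds no hidden player. Neither happens on $\mathcal A$, so we exclude these outcomes from the failure events below.

**Change of measure.** The value $m=pn$ is a mode of the binomial distribution of $|W|$, and $p\le1/2$. For large $n$, therefore,

$$\mathbb Q\big(|W|=m,\ W\cap D=\emptyset\big)\ \ge\ \frac{3^{-d}}{n+1}.$$

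Conditional on this event, the labels have the same law as in the actual play.

Given the labels, the $\mathbb Q$-probability of a history in $\mathcal A$ together with the records of $J$ is the expression (5), with $\pi_j(h)$ replaced by $v_j(h)$ for $j\in D\setminus J$. These prophets are unflagged, so $\pi_j(h)\le e^{\gamma n}v_j(h)$. It follows that

$$\Pr(\mathcal A\cap\mathcal E)\ \le\ 3^d(n+1)\,e^{d\gamma n}\,\mathbb Q(\mathcal E) \tag{10}$$

for every event $\mathcal E$ determined by the labels, the public history and the records of $J$, up to the dawn after night $t+1$.

**Conditional law of the labels.** Under $\mathbb Q$, expose the public history and the records of $J$ in time order. Expose the label of a seat as soon as it is flagged, eliminated, or checked by a member of $J$. Within a night, expose the checks one at a time, and then the victim. We assert the following.

> **(U)** Given everything exposed so far, the unexposed labels are independent and uniform on $[0,g]$.

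This holds initially. Announcements, votes and the choice of checks depend only on exposed data and on coins independent of the labels. All known players have exposed labels, so exposed data also determine which night rule applies and whom rules 1 and 2 select. Exposing a label chosen in any of these ways preserves (U).

Finally, every unexposed seat is living and hidden. Exposing the victim of rule 3 and his label therefore tells us only that each remaining unexposed label lies below the new value of $g$. This also preserves (U).

**Estimate (i).** Consider a blind night $u>t'$. All members of $J$ are flagged and dead, so the hidden players are exactly the unexposed seats. By (U), the variable $E=U_u\varepsilon_u$ is conditionally exponential with mean one. For $x\ge0$,

$$\mathbb E\,e^{-x(E-1)}=\frac{e^x}{1+x}\le e^{x^2/2}.$$

The weight $\kappa_{u-1}\in[0,8]$ is determined by the past, and there are at most $n$ terms. Hence, for every $\theta>0$, estimate (i) fails with $\mathbb Q$-probability at most $\exp(-\theta\delta n+32\theta^2n)$. Taking $\theta=\delta/64$ gives $e^{-\delta^2n/128}$.

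**Estimate (ii).** At the dawn after night $t+1$, all members of $J$ are flagged, so the hidden players are again exactly the unexposed seats. By (U), each is independently a werewolf with probability $r_{t+1}$. By Hoeffding's inequality, (ii) fails with $\mathbb Q$-probability at most $e^{-2\delta^2n}$.

**Estimate (iii).** Call a check *fresh* if the label of its target was unexposed. For $j\in J$ and $y\in[p,1]$, let $X_j(y)$ count the fresh checks of $j$ during nights $1,\dots,t$ that expose a label in $(p,y]$.

By (U), night $u$ contributes to $X_j(y)$ with conditional probability at most $(y-p)/g_{u-1}$. The Azuma–Hoeffding inequality gives

$$X_j(y)\le(y-p)\lambda_t+\delta n/2 \tag{11}$$

for all $j\in J$ and all multiples $y$ of $1/n$ in $[p,1]$, except with $\mathbb Q$-probability at most $dn\,e^{-\delta^2n/2}$.

Consider a living citizen who becomes known through the $\ell$ flags of day $t$ and is not himself flagged. He was checked by a newly flagged prophet, and by no prophet flagged earlier. His label was therefore exposed by a fresh check of one of the $\ell$ newly flagged prophets. He was hidden until now, so his label lies in $(p,g_t]$.

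Apply (11) with $y=\lceil ng_t\rceil/n$, and use $\lambda_t\le4t\le2n$. Including the flagged prophets themselves, the increase of $V$ is at most

$$\ell\big((g_t-p)\lambda_t+\delta n/2+3\big).$$

This gives (iii) for large $n$.

**Combining the estimates.** By (10), for each $(t,J,\phi)$, the probability that $\mathcal A$ occurs and one of the three estimates fails is at most

$$n^{O(1)}e^{d\gamma n-\delta^2n/128}=n^{O(1)}e^{-\delta^2n/256}.$$

Summing over $(t,J,\phi)$ and averaging over $D$ proves Claim 4. ∎
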